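\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\classF}{\mathscr{F}}
\newcommand{\classN}{\mathscr{N}}
\newcommand{\tg}{\widetilde g}

\title{The Gradient Accuracy Threshold of Uniform Nondegeneracy\\ at Fixed Morse Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

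\begin{document}
\maketitle

\begin{abstract}
A function is uniformly nondegenerate if its Hessian spectrum stays in $[-L,-\mu]\cup[\mu,L]$. Su, Zhang, and Zhao showed that exact gradients then locate the stationary point in a dimension-free number of queries, with no knowledge of the convex and concave directions. We determine how much adversarial relative error in the gradients this conclusion survives. For $C^2$ functions of any fixed Morse index $k\ge1$, the critical error lies between $(\kappa+1)^{-1/2}$ and $(\kappa-1)^{-1/2}$, where $\kappa=L/\mu>1$. Below this window, a deterministic search converges globally and linearly at a cost independent of the dimension; the cost may depend on $k$, and our bound on it is not explicit. Above the window, every randomized gradient method needs a number of queries exponential in the dimension to halve the residual. For quadratics, and for convex--concave functions with a known splitting, the critical error is $1$. The proof shows that a subspace which is almost invariant under the gradient must contain the stationary point.
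\end{abstract}

\noindent\textbf{Key words.} uniform nondegeneracy, inexact gradients, saddle points, Morse index, oracle complexity

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C60, 65K05, 58E05

\section{Introduction}

Strongly convex minimization tolerates very poor gradients. If each gradient carries a relative error $\alpha<1$, then gradient descent with a suitable step size still converges linearly, whatever the condition number and the dimension~\cite{polyak,dgt}. Su, Zhang, and Zhao~\cite{su-first,su-ada} recently extended much of the exact-gradient theory to saddle points. They consider functions $E\in C^2(\R^d)$, with gradient $g:=\nabla E$, that are \emph{uniformly nondegenerate}. With symmetric spectral bands, this means
\begin{equation}\label{eq:spectrum}
\spec\bigl(\nabla^2E(x)\bigr)\subseteq[-L,-\mu]\cup[\mu,L],\qquad\forall x\in\R^d,
\end{equation}
where $L\ge\mu>0$. We put $\kappa:=L/\mu$. The map $g$ is then a diffeomorphism with
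\begin{equation}\label{eq:secant}
\mu\norm{x-y}\le\norm{g(x)-g(y)}\le L\norm{x-y},
\end{equation}
so there is exactly one stationary point $x^\star$~\cite[Lemma~2.1]{su-first}. The number of negative eigenvalues does not depend on $x$ and is the Morse index of $x^\star$. We write $\classF^{k}_{\mu,L}(\R^d)$ for the $C^2$ functions that satisfy \eqref{eq:spectrum} with index $k$. Index one is the case of transition states.

Alternating Descent Ascent (ADA) finds a point with $\norm{g(x)}\le\varepsilon$ using $O(\kappa^2\log(\norm{g(x_0)}/\varepsilon))$ exact gradients~\cite{su-ada}. The lesson drawn in~\cite{su-ada} is that global first-order solvability rests on the spectral gap, and that the orientation of the curvature need not be known. We ask whether this remains true when a query at $x$ returns an arbitrary vector $\tg(x)$ with
\begin{equation}\label{eq:oracle}
\norm{\tg(x)-g(x)}\le\alpha\norm{g(x)},\qquad 0\le\alpha<1.
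\end{equation}
We call this an \emph{$\alpha$-oracle}. Its error vanishes at $x^\star$, so it imposes no floor on the attainable accuracy.

\subsection{Main Results}

Not knowing the orientation has a cost, which is measured by the following quantity.

\begin{definition}[Accuracy threshold]
A class of functions is \emph{$\alpha$-solvable} if there are a deterministic algorithm and a constant $C$, independent of $d$, with the following property. For every function in the class, every $\alpha$-oracle, every $x_0$, and every $0<\varepsilon<\norm{g(x_0)}$, the algorithm returns $x$ with $\norm{g(x)}\le\varepsilon$ after at most
\begin{equation}\label{eq:cost}
C\left\lceil\log\frac{\norm{g(x_0)}}{\varepsilon}\right\rceil
\end{equation}
queries. The \emph{accuracy threshold} of the class is the supremum of such $\alpha\in[0,1)$. We denote the threshold of $\bigcup_d\classF^k_{\mu,L}(\R^d)$ by $\alpha_k^\star(\kappa)$.
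\end{definition}

The first main result gives solvability up to an error of about $\kappa^{-1/2}$.

\begin{theorem}\label{thm:upper}
Let $k\ge0$ and $\alpha<(\kappa+1)^{-1/2}$. Then $\bigcup_d\classF^k_{\mu,L}(\R^d)$ is $\alpha$-solvable, with a constant $C$ in \eqref{eq:cost} that depends only on $k$, $\kappa$, and $\alpha$.
\end{theorem}

Conversely, a slightly larger error causes a curse of dimensionality.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $d\ge k+2$, $\kappa>1$, and $\alpha_0<\alpha<1$, where $\alpha_0:=(\kappa-1+\kappa^{-1})^{-1/2}$. Consider the task of returning a point $\hat x$ with $\norm{g(\hat x)}\le\frac12\norm{g(0)}$, for every $E\in\classF^k_{\mu,L}(\R^d)$ and every $\alpha$-oracle.
\begin{enumerate}
\item If a randomized algorithm succeeds with probability at least $\frac12$ using at most $N$ queries, then
\[
N+1\ge\frac14\exp\left(\frac{(\alpha-\alpha_0)^2(d-k)}{72}\right).
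\]
\item A deterministic algorithm needs at least $d-k-1$ queries even if each query also returns the exact value of $E$.
\end{enumerate}
\end{theorem}

For every $k\ge1$ and $\kappa>1$ we therefore have
\begin{equation}\label{eq:threshold}
\frac1{\sqrt{\kappa+1}}\le\alpha_k^\star(\kappa)\le\frac1{\sqrt{\kappa-1+\kappa^{-1}}},
\qquad\text{so}\qquad
\alpha_k^\star(\kappa)=\frac{1+O(1/\kappa)}{\sqrt\kappa}.
\end{equation}
Both the exponent and the leading constant are sharp, and neither depends on $k$. In contrast, the threshold equals $1$ for quadratics and for all three classical settings that~\cite{su-ada} places inside uniform nondegeneracy (Section~\ref{sec:benchmarks}).

Behind \eqref{eq:threshold} is a geometric fact that holds at every index.

\begin{theorem}\label{thm:finite}
Let $E\in C^2(\R^d)$ satisfy \eqref{eq:spectrum}, and let $V\subseteq\R^d$ be a subspace with
\begin{equation}\label{eq:invariant}
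\dist\bigl(g(x),V\bigr)\le\alpha\norm{g(x)},\qquad\forall x\in V.
\end{equation}
If $\alpha<(\kappa+1)^{-1/2}$, then $x^\star\in V$. For $\kappa>1$, this conclusion can fail at $\alpha=\alpha_0$.
\end{theorem}

Theorem~\ref{thm:upper} is a statement about information. Its algorithm is an exhaustive search, and its constant comes from a compactness argument. We do not claim that the constant is polynomial in $\kappa$ or bounded in $k$. In the smaller range $\alpha\le1/(60\kappa)$, we show that ADA keeps its explicit $O(\kappa^2\log(1/\varepsilon))$ complexity, uniformly in the index (Theorem~\ref{thm:ada}).

\subsection{Related Work}

Relative gradient errors have a long history in minimization; see Polyak~\cite{polyak}, Carter~\cite{carter}, de Klerk, Glineur, and Taylor~\cite{dgt}, and Gannot~\cite{gannot}. Vasin et al.~\cite{vasin} study the errors tolerated by particular methods for minimization and for minimax problems with a prescribed splitting. Du, Shi, Zhang, and Zheng~\cite{du} analyze a saddle search driven by random gradient estimates. The threshold \eqref{eq:threshold} is a property of the function class, and it concerns all algorithms and arbitrary starting points.

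The closest results are those of Su, Zhang, and Zhao. They prove exact-gradient upper bounds~\cite{su-first,su-ada}, and an exponential deterministic lower bound when queries are confined to a ball~\cite{su-first}. In Theorem~\ref{thm:lower} the queries are unrestricted. We use their Legendre duality and signed Polyak--\L ojasiewicz inequality throughout. Our hard instance has the same $2\times2$ Hessian pattern as \cite[Example~2.8]{su-first}, and it hides a direction in the manner of Nemirovsky and Yudin~\cite{ny}.

The proof of Theorem~\ref{thm:upper} draws on deformation and linking arguments from critical point theory~\cite{rabinowitz,liwillem} and on ultraproducts~\cite{heinrich}. Passing to an almost extremal direction to gain structure, as we do in Lemma~\ref{lem:linking}, is an idea familiar from Preiss's work on differentiability~\cite{preiss}.

\subsection{Organization}

Section~\ref{sec:subspaces} proves the positive part of Theorem~\ref{thm:finite} in a Hilbert space form. Section~\ref{sec:complexity} derives the complexity bounds. Section~\ref{sec:benchmarks} computes the threshold of the classical models, and Section~\ref{sec:conclusion} lists what remains open.

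\section{Almost Invariant Subspaces}\label{sec:subspaces}

Dimension-free statements will follow from statements about limits as $d\to\infty$. We therefore work in a real Hilbert space $H$, not necessarily separable, with closed unit ball $B$. We write $D_F(x,y):=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$ and $F_p:=F-\ip{p}{\cdot}$.

Let $\classN_{a,b}(H)$ be the set of $F\in C^1(H)$ whose gradient is a bijection of $H$ with
\[
a\norm{x-y}\le\norm{\nabla F(x)-\nabla F(y)}\le b\norm{x-y}.
\]
For such $F$, the Legendre transform is $F^\sharp(p):=\ip px-F(x)$, where $\nabla F(x)=p$. The next proposition is the Hilbert space version of \cite[Propositions~2.4 and~2.6]{su-first}.

\begin{proposition}\label{prop:duality}
If $F\in\classN_{a,b}(H)$, then $F^\sharp\in\classN_{1/b,1/a}(H)$, $\nabla F^\sharp=(\nabla F)^{-1}$, and $(F^\sharp)^\sharp=F$. Moreover,
\begin{equation}\label{eq:pl}
\abs{F_p(x)+F^\sharp(p)}\le\frac1{2a}\norm{\nabla F(x)-p}^2,\qquad\forall x,p\in H.
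\end{equation}
\end{proposition}

\begin{proof}
For $q=\nabla F(x)$ and $p=\nabla F(y)$, expanding the definitions gives
\[
F^\sharp(p)-F^\sharp(q)-\ip{x}{p-q}=D_F(x,y)=F_p(x)+F^\sharp(p).
\]
The middle term is $O(\norm{p-q}^2)$, so $\nabla F^\sharp(q)=x$. This proves the first three claims. The left side is then $D_{F^\sharp}(p,q)$, and \eqref{eq:pl} follows because $\nabla F^\sharp$ is $1/a$-Lipschitz.
\end{proof}

Limits need not be twice differentiable, so we express the index by a maximum principle.

\begin{definition}\label{def:index}
A function $F$ on $H$ has \emph{index at most $k$} if, for every $p\in H$ and every compact subset $K$ of a $(k+1)$-dimensional affine subspace, $F_p$ attains its maximum over $K$ on the relative boundary of $K$.
\end{definition}

Index at most $0$ means convexity. If $E\in\classF^k_{\mu,L}(\R^d)$, then $E$ has index at most $k$. Indeed, at an interior maximum the Hessian would be negative semidefinite on a subspace of dimension $k+1$, although it has $d-k$ positive eigenvalues. The same argument applies to $E^\sharp$, whose Hessians are the inverses of those of $E$.

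Fix a free ultrafilter $\omega$ on $\mathbb N$. The ultraproduct of Hilbert spaces $H_n$ is the Hilbert space of bounded sequences $[x_n]$, with inner product $\lim_\omega\ip{x_n}{y_n}$, modulo null sequences~\cite{heinrich}. The following routine lemma is proved in Appendix~\ref{app:limits}.

\begin{lemma}\label{lem:limit}
Let $F^{(n)}\in\classN_{a,b}(H_n)$, with $F^{(n)}(0)$ and $\nabla F^{(n)}(0)$ bounded. The \emph{ultralimit} $F([x_n]):=\lim_\omega F^{(n)}(x_n)$ belongs to $\classN_{a,b}$, and $\nabla F([x_n])=[\nabla F^{(n)}(x_n)]$. Its Legendre transform is the ultralimit of the Legendre transforms. If every $F^{(n)}$ has index at most $k$, then so does $F$.
\end{lemma}

Our last tool says that, at very low energy, descent for one tilt is descent for all bounded tilts. For $f\in C^1(H)$ with Lipschitz gradient, the \emph{$p$-flow} $\phi^p_t$ is the flow of $\dot x=-\nabla f_p(x)$. The map $(t,p,x)\mapsto\phi_t^p(x)$ is continuous and sends bounded sets to bounded sets.

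\begin{lemma}\label{lem:flow}
Suppose also that $\norm{\nabla f(x)}\to\infty$ as $\norm x\to\infty$. For every $R>0$ there is $M$ such that
\[
f_q\bigl(\phi^p_t(x)\bigr)\le f_q(x)-t\qquad\text{whenever }\norm p,\norm q\le R,\quad f_p(x)\le-M,\quad t\ge0.
\]
\end{lemma}

\begin{proof}
The functions $f_p$ with $\norm p\le R$ are uniformly bounded on bounded sets. For large $M$, the inequality $f_p(x)\le-M$ therefore forces $\norm{\nabla f_p(x)}\ge2R+1$. The set $\{f_p\le-M\}$ is forward invariant under the $p$-flow, and on this set
\[
\frac{d}{dt}f_q=-\ip{\nabla f_p+p-q}{\nabla f_p}\le-\norm{\nabla f_p}\bigl(\norm{\nabla f_p}-2R\bigr)\le-1.\qedhere
\]
\end{proof}

\subsection{Local Linking}

A uniformly nondegenerate function need not have a global convex--concave splitting. We show that finite index forces an approximate saddle geometry at some location and some scale. A \emph{view} of $F$ is a function
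\[
F^{x,r}(v):=r^{-2}D_F(x+rv,x),\qquad x\in H,\quad r>0.
\]
Views preserve $\classN_{a,b}$ and the index bound, and they vanish at the origin together with their gradients. A view of a view is again a view.

\begin{lemma}\label{lem:linking}
Let $F\in\classN_{a,b}(H)$ have index at most $k$, and let $\delta>0$. There are a view $\widehat F$ of $F$ and a subspace $\Pi$ of dimension at most $k$ such that
\begin{equation}\label{eq:linking}
\widehat F(v)\le-\frac a2\norm v^2+\delta\quad\text{on }\Pi\cap B,
\qquad
\widehat F(v)\ge\frac a2\norm v^2-\delta\quad\text{on }\Pi^\perp\cap B.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. If $F$ is convex, then $F^\sharp$ is its Fenchel conjugate and has a $1/a$-Lipschitz gradient. Hence $F$ is $a$-strongly convex~\cite{bc}, and $\Pi=\{0\}$ works. This covers $k=0$.

Otherwise, let $\nu\in(0,b]$ be the least number for which $G:=F+\frac\nu2\norm\cdot^2$ is convex. By minimality, for every $n$ there are $x_n$ and $h_n\ne0$ with
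\[
G(x_n+h_n)+G(x_n-h_n)-2G(x_n)\le n^{-3}\norm{h_n}^2.
\]
Put $r_n:=\norm{h_n}/n$, $e_n:=h_n/\norm{h_n}$, and $F^{(n)}:=F^{x_n,r_n}$. The function $F^{(n)}+\frac\nu2\norm\cdot^2=G^{x_n,r_n}$ is convex and nonnegative, and it is at most $1/n$ at $\pm ne_n$.

Let $F^\omega$ be the ultralimit of the $F^{(n)}$, and let $e:=[e_n]$. The continuous convex function $F^\omega+\frac\nu2\norm\cdot^2$ vanishes on the line $\R e$, so it is constant on every parallel line. Thus
\[
F^\omega(se+w)=-\frac\nu2s^2+F'(w),\qquad w\perp e,
\]
where $F'$ is the restriction of $F^\omega$ to $e^\perp$. The gradient splits in the same way, so $\nu\ge a$ and $F'\in\classN_{a,b}(e^\perp)$. Moreover, $F'$ has index at most $k-1$. Indeed, if a tilt of $F'$ violated the maximum principle on a compact set $K$ in a $k$-dimensional affine subspace, then the same tilt of $F^\omega$ would violate it on $[-T,T]e+K$ for large $T$.

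Apply the induction hypothesis to $F'$ with $\delta/2$, obtaining a view at some $(w,r)$ and a subspace $\Pi'\subseteq e^\perp$. Then $(F^\omega)^{w,r}$ and $\Pi:=\R e\oplus\Pi'$ satisfy \eqref{eq:linking} with $\delta/2$.

It remains to return from the limit. Write $w=[w_n]$, and represent an orthonormal basis of $\Pi$ by orthonormal families in $H$, with spans $\Pi_n$. Suppose that the view of $F^{(n)}$ at $(w_n,r)$ and the subspace $\Pi_n$ violated \eqref{eq:linking} for $\omega$-almost all $n$. The violating points would define a point of $\Pi$ or of $\Pi^\perp$, of norm at most one, at which the inequality with $\delta/2$ fails. This is impossible, so one of these views of $F$ satisfies \eqref{eq:linking}.
\end{proof}

\subsection{Weak Lower Semicontinuity}

A convex function is a supremum of affine functions. We now show that, at finite index, the role of an affine minorant is played by the minimum of a compact family of affine functions.

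\begin{proposition}\label{prop:wlsc}
Let $E\in\classN_{\mu,L}(H)$, and suppose that $E^\sharp$ has index at most $k<\infty$. Then $E$ is weakly sequentially lower semicontinuous.
\end{proposition}

\begin{proof}
Put $F:=E^\sharp$ and $a:=1/L$. By \eqref{eq:pl}, the quantity $u:=F_y+E(y)$ satisfies $\dot u\le-2a\abs u$ along the $y$-flow of $F$. This flow therefore carries any compact set into $\{u\le\eta\}$ in finite time, for any $\eta>0$. It also drives $u$ to $-\infty$ uniformly on compact subsets of
\[
N_y:=\{p\in H:F_y(p)<-E(y)\}.
\]

\emph{Step 1: a sphere that cannot be filled.}
Take a view $\widehat F=F^{p_0,r}$ and a subspace $\Pi$ from Lemma~\ref{lem:linking} with $\delta=a/8$. Let $D:=\Pi\cap B$, and let $S$ be the unit sphere of $\Pi$, which is empty if $\Pi=\{0\}$. We claim that the inclusion of $S$ has no continuous extension $D\to\{\widehat F<0\}$.

Suppose it has one. Push this extension down by the descent flow $\phi_t$ of $\widehat F$, and attach the flow lines issuing from $S$ as a collar. Since $\widehat F\le-3a/8$ on $S$, this gives an extension $\gamma_1:D\to\{\widehat F\le-3a/8\}$. Join the inclusion $\gamma_0$ of $D$ to $\gamma_1$ by the linear homotopy. Compose this homotopy with the map
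\[
v\mapsto\phi_{T\chi(\widehat F(v))}(v),
\]
where $\chi:\R\to[0,1]$ is continuous, equal to $0$ on $(-\infty,a/8]$, and equal to $1$ on $[a/4,\infty)$. The composition changes neither $\gamma_0$, nor $\gamma_1$, nor the values on $S$. For large $T$, the resulting homotopy $\gamma_t$ stays in $\{\widehat F\le a/4\}$. By \eqref{eq:linking}, it avoids the unit sphere of $\Pi^\perp$.

Let $P$ be the orthogonal projection onto $\Pi$. The equation $P\gamma_t(v)=0$ has no solution with $v\in S$ or with $\norm{\gamma_t(v)}=1$. By homotopy invariance~\cite{deimling}, the Brouwer degree of $P\gamma_t$ at $0$ on the open set $\{v\in D\setminus S:\norm{\gamma_t(v)}<1\}$ does not depend on $t$. It equals $1$ at $t=0$. Hence $\gamma_1$ meets $\Pi^\perp\cap B$. (If $\Pi=\{0\}$, this just says that a path from the origin which avoids the unit sphere ends in $B$.) But $\widehat F\ge-a/8$ on $\Pi^\perp\cap B$, a contradiction.

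Put $y_0:=\nabla F(p_0)$, so that $F_{y_0}+E(y_0)=D_F(\cdot,p_0)$. Undoing the rescaling gives a continuous map $\sigma:S\to N_{y_0}$ with no continuous extension $D\to N_{y_0}$. Every map homotopic to $\sigma$ in $N_{y_0}$ has the same property.

\emph{Step 2: a compact family of affine functions.}
Let $x_n\rightharpoonup x$, and choose $R$ larger than $\norm{y_0}$ and $\sup_n\norm{x_n}$. Take $M>\abs{E(y_0)}$ as in Lemma~\ref{lem:flow} for $F$, and put
\[
Z:=\{p\in H:F_y(p)\le-M\text{ for all }\norm y\le R\}\subseteq N_{y_0}.
\]
By Lemma~\ref{lem:flow}, for each $\norm y\le R$ the $y$-flow maps $Z$ into itself and carries every compact subset of $N_y$ into $Z$ in finite time. Using the $y_0$-flow, we may assume that $\sigma(S)\subseteq Z$.

Fix $\eta>0$. Extend $\sigma$ to a continuous map $D\to H$, and apply the $x$-flow until the resulting map $\gamma$ satisfies $F_x\le-E(x)+\eta$ on the compact set $K:=\gamma(D)$. Its boundary values stay in $Z$ throughout.

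If $K\subseteq N_y$ for some $\norm y\le R$, then the $y$-flow would carry $\gamma$ into $Z$ while keeping its boundary values in $Z$. This contradicts Step~1. Hence, for all $\norm y\le R$,
\[
-E(y)\le\max_{p\in K}F_y(p)\le-E(x)+\eta+\max_{p\in K}\ip{x-y}{p}.
\]
For $y=x_n$, the last term tends to zero because $K$ is compact. Thus $\liminf_nE(x_n)\ge E(x)-\eta$ for every $\eta>0$.
\end{proof}

\subsection{Capturing the Stationary Point}

We can now prove the geometric result. In finite dimensions its semicontinuity hypothesis is automatic, so it contains the positive part of Theorem~\ref{thm:finite}.

\begin{theorem}\label{thm:capture}
Let $E\in\classN_{\mu,L}(H)$ be weakly sequentially lower semicontinuous. Let $V$ be a closed separable subspace that satisfies \eqref{eq:invariant} with $\alpha<(\kappa+1)^{-1/2}$. Then $x^\star\in V$.
\end{theorem}

\begin{proof}
Suppose that $x^\star\notin V$. Let $f:=E|_V$, whose gradient is the projection of $g$ onto $V$. By \eqref{eq:invariant},
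\begin{equation}\label{eq:coercive}
\norm{\nabla f(x)}\ge\sqrt{1-\alpha^2}\,\norm{g(x)}\ge\sqrt{1-\alpha^2}\,\mu\norm{x-x^\star},\qquad x\in V.
\end{equation}
Thus $\norm{\nabla f}$ is bounded away from zero and tends to infinity with $\norm x$. All tilts and flows below are those of $f$ on $V$.

\emph{Step 1: tilted descent can stall only in a thin band.}
The assumption on $\alpha$ says that $\lambda:=\alpha^2/(1-\alpha^2)<1/\kappa$. We can therefore choose $\beta$ with
\begin{equation}\label{eq:beta}
\frac{\lambda}{2\mu}<\beta<\frac1{2L}.
\end{equation}
For $x\in V$, condition \eqref{eq:invariant} gives $\dist(g(x),V)^2\le\lambda\norm{\nabla f(x)}^2$. For $x,p\in V$, inequality \eqref{eq:pl} and Young's inequality then give
\[
\abs{f_p(x)+E^\sharp(p)}
\le\frac{\norm{\nabla f_p(x)}^2+\lambda\bigl(\norm p+\norm{\nabla f_p(x)}\bigr)^2}{2\mu}
\le\beta\norm p^2+C_0\norm{\nabla f_p(x)}^2
\]
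for some constant $C_0$. Put
\[
c_\pm(p):=-E^\sharp(p)\pm\bigl(\beta\norm p^2+1\bigr).
\]
The $p$-flow decreases $f_p$ at rate at least $1/C_0$ whenever $f_p\ge c_+(p)$ or $f_p\le c_-(p)$.

\emph{Step 2: a dichotomy.}
Fix an arbitrary $\Lambda>0$, and put $\ell(p):=\beta\norm p^2-\Lambda$. By smoothness,
\[
f_p(p/L)\le f(0)+\frac{\ip{\nabla f(0)}{p}}{L}-\frac{\norm p^2}{2L}.
\]
By \eqref{eq:beta}, there is $R>0$ such that
\begin{equation}\label{eq:start}
f_p(p/L)\le-\beta\norm p^2-\Lambda-2=\ell(p)-\bigl(c_+(p)-c_-(p)\bigr),\qquad\norm p\ge R.
\end{equation}
Consequently, every $p\in V$ with $\norm p\ge R$ satisfies
\begin{equation}\label{eq:dichotomy}
c_+(p)\le\ell(p)\qquad\text{or}\qquad f_p(p/L)\le c_-(p).
\end{equation}

\emph{Step 3: a continuous choice of low points.}
Let $\mathcal B$ be the closed ball of radius $R+2$ in $V$. We construct a bounded continuous map $X:\mathcal B\to V$ with
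\begin{equation}\label{eq:section}
f_p\bigl(X(p)\bigr)\le\ell(p)\quad\text{on }\mathcal B,\qquad X(p)=p/L\quad\text{on }\partial\mathcal B.
\end{equation}
Take $M$ from Lemma~\ref{lem:flow} for the radius $R+2$, and choose three times in the following order. Each choice is uniform in $p\in\mathcal B$, because finite-time flows preserve boundedness and because $f$ and $E^\sharp$ are bounded on bounded sets.
\begin{enumerate}
\item Choose $T_1$ so that $Y(p):=\phi^p_{T_1}(p/L)$ satisfies $f(Y(p))\le-M$ whenever $f_p(p/L)\le c_-(p)$. This is possible because Step~1 first brings $f_p$ below $-M$, after which Lemma~\ref{lem:flow} applies with $q=0$.
\item Choose $T_2$ so that $f_p(\phi^0_{T_2}(Y(p)))\le-\Lambda$ for all $p\in\mathcal B$. Since $\norm{\nabla f}$ is bounded away from zero, the $0$-flow first brings $f$ below $-M$. Lemma~\ref{lem:flow} then applies.
\item Choose $T_3$ so that $f_p(\phi^p_{T_3}(\phi^0_s(Y(p))))\le c_+(p)$ for all $p\in\mathcal B$ and $s\in[0,T_2]$. This is possible by Step~1.
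\end{enumerate}
With $\chi_1(p):=\min\{1,R+2-\norm p\}$ and $\chi_2(p):=\min\{1,(R+1-\norm p)_+\}$, define
\[
X(p):=\Bigl(\phi^p_{\chi_1(p)T_3}\circ\phi^0_{\chi_2(p)T_2}\circ\phi^p_{\chi_1(p)T_1}\Bigr)(p/L).
\]
This map is continuous and bounded, and it equals $p/L$ on $\partial\mathcal B$. We check the inequality in \eqref{eq:section}, recalling that the $p$-flow never increases $f_p$.

If $\norm p\le R$, then $\chi_1=\chi_2=1$, and the choice of $T_2$ gives $f_p(X(p))\le-\Lambda\le\ell(p)$. If $\norm p\ge R+1$, then only the $p$-flow acts, and \eqref{eq:start} suffices. If $R<\norm p<R+1$, then $\chi_1=1$ and we use \eqref{eq:dichotomy}. In its first case, the choice of $T_3$ gives $f_p(X(p))\le c_+(p)\le\ell(p)$. In its second case, $f(Y(p))\le-M$, so the $0$-flow from $Y(p)$ also decreases $f_p$ by Lemma~\ref{lem:flow}. Then \eqref{eq:start} suffices again.

\emph{Step 4: the contradiction.}
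Let $W_1\subseteq W_2\subseteq\cdots$ be finite-dimensional subspaces with dense union in $V$, and let $P_n$ be the projection onto $W_n$. The map $p\mapsto p+LP_nX(p)$ sends $\mathcal B\cap W_n$ into $W_n$ and equals $2p$ on the boundary. By Brouwer's theorem it has a zero $p_n$. Put $x_n:=X(p_n)$. Substituting $p_n=-LP_nx_n$ into \eqref{eq:section} gives
\[
f(x_n)+(L-\beta L^2)\norm{P_nx_n}^2\le-\Lambda.
\]
The sequence $(x_n)$ is bounded. Along a subsequence, $x_n\rightharpoonup\bar x\in V$, and then $P_nx_n\rightharpoonup\bar x$ as well. Weak lower semicontinuity and smoothness yield
\[
-\Lambda\ge f(\bar x)+(L-\beta L^2)\norm{\bar x}^2
\ge f(0)-\norm{\nabla f(0)}\norm{\bar x}+\Bigl(\frac L2-\beta L^2\Bigr)\norm{\bar x}^2.
\]
By \eqref{eq:beta}, the right side has a lower bound that does not depend on $\bar x$ or $\Lambda$. This is impossible for large $\Lambda$.
\end{proof}

\section{Oracle Complexity}\label{sec:complexity}

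\subsection{Below the Threshold}

Algorithm~\ref{alg:search} searches the span of the answers it has received, on ever larger and finer nets. We call an outer iteration a \emph{stage} and an inner iteration a \emph{round}.

\begin{algorithm}[ht]
\caption{Subspace search}\label{alg:search}
\begin{algorithmic}[1]
\State $x:=x_0$, $v:=\tg(x_0)$
\While{$\norm v>(1-\alpha)\varepsilon$}
\State $\rho:=\norm v/L$, $V_0:=\{0\}$, $m:=0$
\Repeat
\State $m:=m+1$
\State Choose a maximal $(\rho/m)$-separated subset $\mathcal Y_m$ of $\{y\in V_{m-1}:\norm y\le m\rho\}$
\State Query $x+y$ for every $y\in\mathcal Y_m$
\State Let $V_m$ be the span of $V_{m-1}$ and these answers
\Until{some answer has norm at most $\norm v/2$}
\State Replace $v$ by that answer and $x$ by the point where it was obtained
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

A volume comparison gives $\abs{\mathcal Y_m}\le(1+2m^2)^{\dim V_{m-1}}$. Hence $\dim V_m$ and the cost of the first $m$ rounds are bounded by a function of $m$ alone. By \eqref{eq:oracle}, the output satisfies $\norm{g(x)}\le\varepsilon$, and the number of stages is at most
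\[
\left\lceil\log_2\frac{(1+\alpha)\norm{g(x_0)}}{(1-\alpha)\varepsilon}\right\rceil.
\]
A class is therefore $\alpha$-solvable as soon as the number of rounds in a stage is bounded over the class. The next lemma describes what happens otherwise.

\begin{lemma}\label{lem:stall}
Fix $\mu$, $L$, and $\alpha<1$. Suppose that for each $n$ some function satisfying \eqref{eq:spectrum}, with some $\alpha$-oracle, produces a stage that lasts more than $n$ rounds. Then an ultralimit $E\in\classN_{\mu,L}(H)$ of translates and rescalings of these functions has a closed separable subspace $V$ that satisfies \eqref{eq:invariant} and does not contain $x^\star$.
\end{lemma}

\begin{proof}
Replace the $n$th function by $y\mapsto\rho^{-2}(E(x+\rho y)-E(x))$, where $x$ and $\rho$ belong to the long stage, and divide the answers by $\rho$. We then have $x=0$, $\rho=1$, $E^{(n)}(0)=0$, and $\norm{\nabla E^{(n)}(0)}\le L/(1-\alpha)$. Let $E$ be the ultralimit, with gradient $g$.

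For fixed $m$, the search spaces $V_m^{(n)}$ have bounded dimension, so their ultraproduct $V_m^\omega$ is finite-dimensional. Let $V$ be the closure of $\bigcup_mV_m^\omega$.

Take $z=[z_n]\in V_j^\omega$ and $m>\max\{j,\norm z\}$. For $\omega$-almost all $n$, round $m$ queries a point $y_n$ within $1/m$ of $z_n$. Its answer $v_n$ lies in $V_m^{(n)}$ and has norm greater than $L/2$. The vectors $y:=[y_n]$ and $[v_n]\in V$ therefore show that
\[
\dist\bigl(g(y),V\bigr)\le\alpha\norm{g(y)},\qquad\norm{g(y)}\ge\frac{L}{2(1+\alpha)},\qquad\norm{y-z}\le\frac1m.
\]
Letting $m\to\infty$ gives the first two inequalities at $z$. By continuity they hold on all of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By scaling, we may take $L=1$. Suppose that the number of rounds is unbounded on $\bigcup_d\classF^k_{\mu,L}(\R^d)$, and take $E$ and $V$ from Lemma~\ref{lem:stall}. By Lemma~\ref{lem:limit}, $E^\sharp$ has index at most $k$. By Proposition~\ref{prop:wlsc}, $E$ is weakly sequentially lower semicontinuous. Theorem~\ref{thm:capture} then gives $x^\star\in V$, a contradiction. The number of rounds is thus bounded in terms of $k$, $\kappa$, and $\alpha$.
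\end{proof}

\subsection{Above the Threshold}

We next construct a function whose gradient, outside a narrow double cone, can be mistaken for the gradient of a function with no stationary point.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n:=d-k$, $A:=L-\mu$, and $\theta:=\sqrt{L\mu}$. Write $x=(s,z,\zeta)\in\R\times\R^n\times\R^{k-1}$, and let $\varphi(s):=A\int_0^s\sqrt{1+t^2}\,dt$. For a unit vector $u\in\R^n$, put $w:=\ip uz$ and define
\[
E_0(x):=\varphi(s)+\frac L2\norm z^2-\frac L2\norm\zeta^2,\qquad
E_u(x):=E_0(x)+\theta sw-\frac L2w^2.
\]
In this proof the subscript $u$ labels the instance, and $g_0$, $g_u$ are the gradients.

In the coordinates $(s,w)$, the Hessian of $E_u$ is
\[
\begin{pmatrix}\varphi''(s)&\theta\\\theta&0\end{pmatrix},\qquad\abs{\varphi''}\le L-\mu.
\]
Its eigenvalues have product $-L\mu$ and a sum of modulus at most $L-\mu$. So one lies in $[\mu,L]$ and the other in $[-L,-\mu]$. The remaining eigenvalues are $L$, with multiplicity $n-1$, and $-L$, with multiplicity $k-1$. Hence $E_u\in\classF^k_{\mu,L}(\R^d)$. Also $\norm{g_u(0)}=A$, and $\norm{g_0}\ge A$ everywhere.

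On the hyperplane $w=0$, we have $g_u=g_0+(0,\theta su,0)$, and the two terms are orthogonal. Since $\norm{g_0}\ge A\abs s$, this gives
\begin{equation}\label{eq:hyperplane}
\norm{g_0-g_u}\le\frac{\theta}{\sqrt{A^2+\theta^2}}\norm{g_u}=\alpha_0\norm{g_u}\qquad\text{when }w=0.
\end{equation}
A general point lies at distance $\abs w$ from this hyperplane, and both gradients are $L$-Lipschitz. Therefore
\[
\norm{g_0(x)-g_u(x)}\le\alpha_0\norm{g_u(x)}+3L\abs w.
\]
Put $\gamma:=(\alpha-\alpha_0)/6$, and call $x$ \emph{blind} if $\abs w\le\gamma\norm z$. At a blind point, $\norm{g_u(x)}\ge L\norm{z-wu}\ge L\norm z/2$, and so
\begin{equation}\label{eq:blind}
\norm{g_0(x)-g_u(x)}\le\alpha\norm{g_u(x)},\qquad
\norm{g_u(x)}\ge\frac{A}{1+\alpha}>\frac12\norm{g_u(0)}.
\end{equation}
The rule that returns $g_0$ at blind points and $g_u$ elsewhere is thus an $\alpha$-oracle for $E_u$. No blind point is a successful output.

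Fix the random seed of the algorithm and run it on the answers $g_0$, for at most $N$ queries. The queries and the output form at most $N+1$ points that do not depend on $u$. For $u$ uniform on the sphere, each of them fails to be blind with probability at most $2e^{-n\gamma^2/2}$, by the bound on spherical caps~\cite[Lemma~2.2]{ball}. If all of them are blind, then the run on $E_u$ is the same, and it fails by \eqref{eq:blind}. Averaging over $u$ and the seed gives $\frac12\le2(N+1)e^{-n\gamma^2/2}$, which is the first claim.

For the second claim, run a deterministic algorithm on the answers $(E_0,g_0)$ for at most $n-2$ queries. Choose $u$ orthogonal to the $z$-components of all queries and of the output. These points are blind, and $E_u=E_0$ at each of them. The algorithm therefore fails on $E_u$.
\end{proof}

The same example completes the proof of Theorem~\ref{thm:finite}. On the hyperplane $V=\{w=0\}$, the vector $g_0$ is the projection of $g_u$ onto $V$. So \eqref{eq:hyperplane} is \eqref{eq:invariant} with $\alpha=\alpha_0$, while $\norm{g_u}\ge A$ on $V$.

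\begin{remark}\label{rem:splitting}
Along the directions $(s,w)=(1,\pm A/\theta)$, the second derivative of $E_u$ is $\varphi''\pm2A$. Hence $E_u$ is strongly convex along one fixed subspace and strongly concave along a complementary one. The lower bound needs no rotating curvature directions. It uses a fixed splitting that is oblique and unknown.
\end{remark}

\subsection{Alternating Descent Ascent}

For smaller errors, the exhaustive search and the restriction on the index can both be dropped. With $\tau:=1/(4L)$, the inexact form of the ADA iteration of~\cite{su-ada} is
\begin{equation}\label{eq:ada}
z_t=y_t-\tau\tg(y_t),\qquad y_{t+1}=z_t+\tau\tg(z_t).
\end{equation}

\begin{theorem}\label{thm:ada}
Let $E\in C^2(\R^d)$ satisfy \eqref{eq:spectrum} with any index, and let $\alpha\le1/(60\kappa)$. For every $\alpha$-oracle, the iterates \eqref{eq:ada} satisfy
\[
\norm{g(y_t)}^2\le\frac53\left(1-\frac1{45\kappa^2}\right)^t\norm{g(y_0)}^2.
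\]
\end{theorem}

\begin{proof}
We use the reduced difference-of-convex objective of~\cite{su-ada},
\[
\Phi(y):=\max_\xi\Bigl\{\tau\bigl(E(y)-E(\xi)\bigr)-\frac12\norm{y-\xi}^2\Bigr\}.
\]
The map $U:=\mathrm{id}+\tau g$ is $\frac54$-Lipschitz and has a $\frac43$-Lipschitz inverse. The maximizer is $\xi=U^{-1}(y)$, so $\nabla\Phi(y)=\tau(g(y)-g(\xi))$, and $\nabla\Phi$ is $1$-Lipschitz. Since $y-\xi=\tau g(\xi)$, we have $\norm{g(y)}\le\frac54\norm{g(\xi)}$. Smoothness and \eqref{eq:secant} now give
\begin{equation}\label{eq:merit}
\frac25\tau^2\norm{g(y)}^2\le\Phi(y)\le\frac23\tau^2\norm{g(y)}^2,\qquad
\norm{\nabla\Phi(y)}\ge\frac{\tau\norm{g(y)}}{5\kappa}.
\end{equation}

Let $y=y_t$. The exact descent step is $y-\tau g(y)=\xi-\nabla\Phi(y)$. The exact cycle therefore ends at $U(\xi-\nabla\Phi(y))$, which is within $\frac14\norm{\nabla\Phi(y)}$ of $y-\nabla\Phi(y)$. Since $\norm{g(z_t)}\le\frac32\norm{g(y)}$, the two oracle errors move this endpoint by at most
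\[
\Bigl(\frac54+\frac32\Bigr)\alpha\tau\norm{g(y)}\le15\alpha\kappa\norm{\nabla\Phi(y)}\le\frac14\norm{\nabla\Phi(y)}.
\]
Thus $y_{t+1}=y-\nabla\Phi(y)+e$ with $\norm e\le\frac12\norm{\nabla\Phi(y)}$. By smoothness of $\Phi$ and \eqref{eq:merit},
\[
\Phi(y_{t+1})\le\Phi(y)-\frac12\norm{\nabla\Phi(y)}^2+\frac12\norm e^2\le\left(1-\frac{9}{400\kappa^2}\right)\Phi(y).
\]
Iterating and using \eqref{eq:merit} once more proves the claim.
\end{proof}

\section{Classical Benchmarks}\label{sec:benchmarks}

We now show that the decay in \eqref{eq:threshold} does not occur in the classical models. Throughout, $\mu$ and $L$ are fixed and the index is arbitrary.

\subsection{Convex--Concave Optimization with a Prescribed Splitting}

Suppose that $E(x_+,x_-)$ satisfies \eqref{eq:spectrum} and is convex in $x_+$ and concave in $x_-$, where the two blocks of coordinates are known. Equivalently, $Jg$ is monotone for $J:=\operatorname{diag}(I,-I)$. This covers the $C^2$ members of the three benchmark classes of~\cite{su-ada}: strongly convex functions, strongly convex--strongly concave functions, and Lagrangians of strongly convex problems with full-rank linear constraints.

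\begin{proposition}\label{prop:splitting}
The accuracy threshold of this class is $1$.
\end{proposition}

\begin{proof}
Let $\alpha<1$. Modify Algorithm~\ref{alg:search} so that each answer $v$ is added to $V_m$ together with $Jv$. The cost bounds and the proof of Lemma~\ref{lem:stall} remain valid. If the number of rounds were unbounded, then the resulting subspace $V$ would be invariant under the limit of the operators $J$, which we again call $J$. For $f:=E|_V$, the map $T:=J\nabla f$ would be monotone and Lipschitz on $V$.

By Minty's theorem~\cite{bc}, for each $\eta>0$ there is $x_\eta\in V$ with $T(x_\eta)=-\eta x_\eta$. Monotonicity between $x_\eta$ and $0$ gives $\norm{T(x_\eta)}\le\norm{T(0)}$. Inequality \eqref{eq:coercive} holds for every $\alpha<1$, and it shows that the points $x_\eta$ are bounded. Hence $T(x_\eta)\to0$ as $\eta\to0$. By \eqref{eq:coercive} again, $x_\eta\to x^\star$, which contradicts $x^\star\notin V$.
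\end{proof}

\subsection{Indefinite Quadratics}

For quadratics, no splitting has to be supplied.

\begin{proposition}\label{prop:quadratic}
The accuracy threshold of the quadratic functions that satisfy \eqref{eq:spectrum} is $1$.
\end{proposition}

\begin{proof}
Let $\alpha<1$, and suppose that the number of rounds is unbounded. The limit in Lemma~\ref{lem:stall} is quadratic. So $f:=E|_V$ has gradient $Qx+q$, with $Q$ bounded and self-adjoint on $V$. By \eqref{eq:coercive}, $Q$ is bounded below, and hence invertible. Thus $\nabla f$ has a zero in $V$. By \eqref{eq:coercive} this zero is $x^\star$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With exact gradients, a spectral gap makes the stationary point accessible at dimension-free cost, whether or not the curvature orientation is known. Relative errors separate these two situations. A prescribed splitting tolerates every error below $1$. Without one, the tolerance at each fixed positive Morse index is $\kappa^{-1/2}$, up to a factor $1+O(1/\kappa)$. The loss is a nonlinear effect, by Proposition~\ref{prop:quadratic}. It occurs already for transition states, and to leading order it is the same at every higher fixed index.

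Two questions remain open. The first is efficiency: for errors between $1/(60\kappa)$ and $(\kappa+1)^{-1/2}$, we do not know whether the constant in Theorem~\ref{thm:upper} can be made polynomial in $\kappa$, even when $k=1$. The second concerns an index that grows with the dimension. Theorems~\ref{thm:ada} and~\ref{thm:lower} place the threshold of the full class between $1/(60\kappa)$ and $\alpha_0$. The proof of Theorem~\ref{thm:upper} uses the bound on the index only to obtain weak lower semicontinuity, so an improvement along these lines would have to replace the last step in the proof of Theorem~\ref{thm:capture}.

\appendix

\section{Ultralimits of Uniformly Nondegenerate Functions}\label{app:limits}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The functions $F^{(n)}$ and their gradients are uniformly bounded and uniformly Lipschitz on bounded sets. So $F$ and the map $\Gamma([x_n]):=[\nabla F^{(n)}(x_n)]$ are well defined. The bound $\abs{D_{F^{(n)}}(x,y)}\le\frac b2\norm{x-y}^2$ passes to the limit and shows that $\nabla F=\Gamma$. The two secant bounds also pass to the limit.

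If $(p_n)$ is bounded, then so is $x_n:=(\nabla F^{(n)})^{-1}(p_n)$, by the lower secant bound. Hence $\nabla F$ is onto, and
\[
F^\sharp([p_n])=\lim_\omega\bigl(\ip{p_n}{x_n}-F^{(n)}(x_n)\bigr)=\lim_\omega(F^{(n)})^\sharp(p_n).
\]

Finally, consider a tilt $[p_n]$ and an affine subspace through $[x_n]$ with orthonormal directions $[e_n^1],\dots,[e_n^{k+1}]$. After Gram--Schmidt orthonormalization, we may assume that $e_n^1,\dots,e_n^{k+1}$ are orthonormal for $\omega$-almost all $n$. The functions
\[
t\mapsto F^{(n)}_{p_n}\Bigl(x_n+\sum_it_ie_n^i\Bigr),\qquad t\in\R^{k+1},
\]
are uniformly Lipschitz on bounded sets, so they converge along $\omega$ uniformly on each compact set $K$. If each of them has the same maximum over $K$ as over $\partial K$, then so does their limit. This proves the claim about the index.
\end{proof}

\end{document}
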